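\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\mR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Input-Affine Reverse-Time Diffusions for Discrete Time Linear Systems with Gaussian and Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion based generative models use reverse steps that are affine in the noise. Dasgupta, Anderson and Mudumbai conjectured that a linear system with Gaussian noise has an exact reverse model of this form if and only if its initial state is Gaussian. We prove this for every controllable system, with an arbitrary initial law and input matrices that need not be square. Without controllability the conjecture fails, and we give the condition that replaces it. We then allow non-Gaussian noise with independent entries and positive, bounded, locally Lipschitz densities. We determine all systems that have an input-affine reversal for some positive initial density: each non-Gaussian noise entry must be log-gamma, and must drive a direction outside the span of those driven by all other entries. With square input matrices and at least two steps, both the noise and the initial state must therefore be Gaussian.
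\end{abstract}

\section{Introduction}\label{sintro}

A generative diffusion model corrupts data with noise and then produces samples by running the corruption backwards, \cite{ddpm}. The forward process is usually an instance of the linear time-varying (LTV) system
\begin{equation}\label{forward}
x_{k+1}=F_kx_k+G_ku_k,\qquad 0\le k<T,
\end{equation}
with $x_k\in\mR^n$ and white noise $u_k\in\mR^m$. The sampler is usually \emph{input-affine}:
\begin{equation}\label{reverse}
x_k=A_{k+1}(x_{k+1})+B_{k+1}(x_{k+1})v_{k+1},
\end{equation}
with $v_{k+1}\in\mR^m$ independent of $x_{k+1}$. In continuous time the analogous form is exact under mild conditions, \cite{anderson}. In discrete time it is exact when the noise and the initial state are Gaussian, \cite{verghese}. We ask when else it can be exact, if the coefficients and the law of $v_{k+1}$ may be chosen freely.

The question comes from Dasgupta, Anderson and Mudumbai \cite{dam}. They construct exact, generally non-affine, reversals of nonlinear systems. For \eqref{forward} with $u_k\sim N(0,I)$ they show in \cite[Sec.~VII]{dam} that \eqref{reverse} forces a Gaussian state in two cases. One is the scalar case, with thrice differentiable density and coefficients. In the other, $G_k$ is square, $B_{k+1}$ and its inverse are bounded, and $\Cov(u_k|x_{k+1})$ converges along a tube of parallel rays, which they verify for finite Gaussian mixtures. They conjecture in \cite[Sec.~IX]{dam} that an input-affine reversal exists if and only if $x_0$ is Gaussian. The subsequent paper \cite{mo} obtains affine reverse steps by letting them depend on $x_0$, which \eqref{reverse} does not allow.

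\emph{Our first main result, Theorem \ref{tgauss}, settles the conjecture.} If \eqref{reverse} holds, then $x_0$ is conditionally Gaussian on the cosets of the controllable subspace. The converse holds when $x_0$ has a density or is Gaussian. So the conjecture is true precisely for controllable systems. Necessity requires no density, moments, smoothness, boundedness or asymptotic condition, and $G_k$ need not be square.

\emph{Our second main result, Theorem \ref{tmain}, removes the hypothesis that the noise is Gaussian.} For noise with independent entries and mildly regular densities, and a positive initial density, the only other possibility is a log-gamma entry. Such an entry can occur only in a direction that the remaining inputs cannot reach. Thus a single Laplace, logistic, Student or non-Gaussian finite Gaussian mixture entry rules out \eqref{reverse} for every positive initial density. For one step with square $G_k$, Theorem \ref{tpair} lists all reversible pairs of state and noise laws.

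Several ingredients have precedents. For one scalar step with \emph{constant} $B_{k+1}$ and smooth densities, the Gaussian and log-gamma pairs are known in causal discovery, from Zhang and Hyv\"arinen \cite{zhang}; see also \cite{peters}. For scalar state dependent $B_{k+1}$, \cite{immer} gives a necessary differential equation. The log-gamma pair is the independence property of gamma variables studied by Lukacs \cite{lukacs}, written in logarithms. The same two laws appear in Ferguson's work on location parameters in exponential families, \cite{ferguson}. We borrow from \cite{koko} the idea of applying the J\"orgens--Calabi--Pogorelov theorem to a cumulant generating function. The single Gaussian step, Theorem \ref{tone}, is also closely related to Shima's structure theory of homogeneous Hessian manifolds \cite{shima}, which our proof does not use.

Section \ref{sprel} states the problem and isolates a single step. Section \ref{sgauss} treats Gaussian noise. Sections \ref{spair} and \ref{smulti} treat non-Gaussian noise, over one and several steps respectively. Section \ref{sex} gives examples and Section \ref{sconc} concludes. One technical proof is in the Appendix.

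\section{Problem Statement and Preliminaries}\label{sprel}

The following is in force throughout.

\begin{assumption}\label{aone}
Each $F_k$ is nonsingular, each $G_k$ has rank $m$, and $x_0,u_0,\dots,u_{T-1}$ are jointly independent.
\end{assumption}

\noindent\textbf{Problem Statement:} Determine when \eqref{forward} has an \emph{input-affine reverse model}. By this we mean that for each $k$ there are Borel functions $A_{k+1}$ and $B_{k+1}$, the latter $n\times m$ of rank $m$, and a random vector $v_{k+1}$ independent of $x_{k+1}$, for which \eqref{reverse} holds almost surely.

\vspace{1mm}
The rank condition is that of \cite{dam}. It makes $v_{k+1}$ a function of $(x_{k+1},u_k)$. By \cite[Lemma 1]{dam}, the reverse noise is then white and independent of future states. In every model that we construct, $(x_k,u_k)\mapsto(x_{k+1},v_{k+1})$ is a bijection, as \cite{dam} also requires.

Put $\Phi_0=I$, $\Phi_{k+1}=F_k\Phi_k$, $y_k=\Phi_k^{-1}x_k$ and $H_k=\Phi_{k+1}^{-1}G_k$. Then
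\[
y_{k+1}=y_k+H_ku_k,\qquad y_0=x_0 .
\]
Let $\cS_k$ be the range of $H_k$, and let $\cR_k=\cS_0+\dots+\cS_{k-1}$, with $\cR_0=\{0\}$. The system is \emph{controllable} if $\cR_T=\mR^n$, i.e., if
\[
H=[H_0,\dots,H_{T-1}]
\]
has rank $n$. Each entry of each $u_k$ corresponds to one column of $H$.

Gaussian laws may be degenerate unless stated otherwise. A random vector $Y$ is \emph{Gaussian along} a subspace $\cS$ if its conditional law given the coset $Y+\cS$ is almost surely Gaussian.

\subsection{Reduction to a single step}

Let $\cA$ be the group of invertible affine maps of $\mR^m$, and write $\beta\nu$ for the image of a law $\nu$ under $\beta\in\cA$. Let $Z,U\in\mR^m$ be independent and $X=Z+U$. Suppose $Z$ has law $\mu$ and $U$ has a bounded positive density $e^{-P}$. The conditional law of $Z$ given $X=x$ is
\begin{equation}\label{post}
\mu_x(dz)=\frac{e^{-P(x-z)}\mu(dz)}{p_X(x)},\qquad p_X(x)=\int e^{-P(x-z)}\mu(dz).
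\end{equation}
That of $U$ is the image $\nu_x$ of $\mu_x$ under $z\mapsto x-z$. We write $E_x$, $\Var_x$ and $\Cov_x$ for conditioning on $X=x$, always using Bayes' formula as in \eqref{post}. Call the pair $(Z,U)$ \emph{reversible} if there is a law $\nu$ with $\nu_x\in\cA\nu$ for almost every $x$.

\begin{lemma}\label{lred}
Suppose \eqref{forward} has an input-affine reverse model and $u_k$ has a bounded positive density. Let $Z=(H_k^\top H_k)^{-1}H_k^\top y_k$. Conditionally on almost every value of the coset $y_k+\cS_k$, the pair $(Z,u_k)$ is reversible, with $\nu$ the law of $v_{k+1}$.
\end{lemma}
\begin{proof}
The vectors $y_k$ and $y_{k+1}$ lie in the same coset. Conditioning on it changes neither the law of $u_k$ nor its independence from $Z$. Knowing $y_{k+1}$ amounts to knowing this coset and $Z+u_k$. Given $y_{k+1}$, the law of $v_{k+1}$ is still $\nu$, and \eqref{reverse} expresses $H_ku_k$ as an injective affine function of $v_{k+1}$. Hence $u_k$ is an affine function of $v_{k+1}$ that is injective on the affine hull of the support of $\nu$. Its restriction to that hull extends to an element of $\cA$.
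\end{proof}

\subsection{Some known results}

We use the following classical facts.
\begin{itemize}
\item[(K1)] (J\"orgens, Calabi, Pogorelov \cite{pogorelov}.) A smooth convex function on $\mR^m$ whose Hessian determinant is a positive constant is a quadratic polynomial.
\item[(K2)] (Cram\'er \cite{cramer}.) Independent random vectors with a Gaussian sum are Gaussian.
\item[(K3)] (Convergence of types \cite{billingsley}.) Suppose $\nu,\nu'$ have densities, $\beta_j\in\cA$, and $\beta_j\nu\to\nu'$ weakly. Then $\{\beta_j\}$ is relatively compact in $\cA$, and each limit point carries $\nu$ to $\nu'$.
\item[(K4)] For $1<p<2$, the linear isometries of a finite dimensional real $\ell^p$ space are the signed permutations, \cite{liso}.
\item[(K5)] A $C^1$ principal bundle over $\mR^m$ has a global $C^1$ section, \cite{steenrod}.
\end{itemize}

\section{Linear Forward Processes with Gaussian Noise}\label{sgauss}

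We first show that an affine map between two conditional laws must preserve volume. This settles a single step. We then combine the steps.

\subsection{Comparing conditional laws}

For later use, this subsection allows $P(u)=\sum_iP_i(u_i)$ with arbitrary polynomials $P_i$. As $e^{-P}$ is integrable, each $P_i$ has even positive degree and a positive leading coefficient.

\begin{lemma}\label{lholder}
Let $x,y\in\mR^m$ and $0<\theta<1$. There is a finite $C$ such that
\[
E_x[\phi^\theta]\le C\,(E_y[\phi])^\theta
\]
for every random variable $\phi\ge0$ for which $(\phi,Z)$ is independent of $U$.
\end{lemma}
\begin{proof}
Comparison of leading terms gives $P(x-z)\ge\theta P(y-z)-C_0$ for all $z$. By Jensen's inequality,
\[
E\big[\phi^\theta e^{-P(x-Z)}\big]\le e^{C_0}E\big[(\phi e^{-P(y-Z)})^\theta\big]\le e^{C_0}\big(E[\phi e^{-P(y-Z)}]\big)^\theta .
\]
Now divide by $p_X(x)$.
\end{proof}

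Suppose $\mu$ is not supported on a hyperplane, and define
\[
\Psi_y(t)=\log E_y\big[e^{t^\top Z}\big]+\log E_y\big[e^{-t^\top Z}\big].
\]
This function is finite, even and convex. It vanishes at $0$ and tends to infinity along every ray. Fix $y$. For $s>0$, let $\|\cdot\|_s$ be the norm with unit ball $\{\Psi_y\le s\}$.

\begin{lemma}\label{liso}
Suppose $\nu_x=\beta\nu_y$, where $\beta\in\cA$ has linear part $M$. Then $\|M^\top t\|_s/\|t\|_s\to1$ as $s\to\infty$ for each $t\neq0$, and $|\det M|=1$.
\end{lemma}
\begin{proof}
Translations cancel in the definition of $\Psi$, so $\Psi_x(t)=\Psi_y(M^\top t)$. Apply Lemma \ref{lholder} to $\phi=e^{\pm t^\top Z}$, and again with $x$ and $y$ exchanged. For each $\theta\in(0,1)$ we get a $C$ such that, for all $t$,
\begin{equation}\label{compare}
\Psi_y(\theta M^\top t)\le\theta\Psi_y(t)+C,\qquad \Psi_y(\theta t)\le\theta\Psi_y(M^\top t)+C .
\end{equation}
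Once $\theta s+C\le s$, these give $\theta\|t\|_s\le\|M^\top t\|_s\le\theta^{-1}\|t\|_s$ for all $t$. Comparing volumes of unit balls, $\theta^m\le|\det M|\le\theta^{-m}$. Let $\theta\to1$.
\end{proof}

\subsection{A single step}

\begin{theorem}\label{tone}
If $U$ is nondegenerate Gaussian and $(Z,U)$ is reversible, then $Z$ is Gaussian.
\end{theorem}
\begin{proof}
After translations and a linear change of variables, $U\sim N(0,I)$ and the affine hull of the support of $\mu$ is $\mR^r\times\{0\}$. The case $r=0$ is trivial. Every $\mu_x$ has this same hull and depends only on the first $r$ entries of $x$. An affine map between two of these laws restricts to an invertible affine map of the hull. So we may assume $r=m$.

The function $K(x)=\log\int e^{x^\top z-\|z\|^2/2}\mu(dz)$ is smooth on $\mR^m$, and $\nabla^2K(x)=\Cov_x(Z)$ is positive definite. By Lemma \ref{liso}, $\det\nabla^2K$ is constant almost everywhere, hence everywhere. By (K1), $K$ is quadratic. As $K-K(0)$ is the cumulant generating function of $\mu_0$, that law is Gaussian. The probability law $\mu\propto e^{\|z\|^2/2}\mu_0$ therefore has a quadratic log-density.
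\end{proof}

\subsection{General input matrices}

Being Gaussian along two subspaces does not imply being Gaussian along their sum, as the density proportional to $e^{-r^2-s^2-r^2s^2}$ shows. The noise already added by the forward process excludes such behavior, because it bounds a conditional covariance from below.

\begin{lemma}\label{lglue}
Suppose $Y$ is Gaussian along $\cR$, with conditional covariances on $\cR$ bounded below by a fixed positive definite matrix. If $Y$ is also Gaussian along $\cS$, then it is Gaussian along $\cR+\cS$.
\end{lemma}
\begin{proof}
A vector that is Gaussian along $\cS$ is Gaussian along every subspace of $\cS$. So we may assume $\cR\cap\cS=\{0\}$. Condition on a typical coset of $\cR\oplus\cS$ and use coordinates $(r,s)$ on it. With $\sigma$ the law of $s$, the joint law is $e^{\varphi(r,s)}\,dr\,\sigma(ds)$, where
\[
\varphi(r,s)=-\tfrac12r^\top\Pi(s)r+b(s)^\top r+c(s)
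\]
and $\Pi$ is bounded.

For Lebesgue almost every $r$, the measure $e^{\varphi(r,\cdot)}\sigma$ is a multiple of a Gaussian law. Thus $\sigma$ is equivalent to Lebesgue measure on an affine subspace. By changing $c$, replace $\sigma$ with that Lebesgue measure. Then for almost every $r$, $\varphi(r,\cdot)$ agrees almost everywhere with a concave quadratic on the subspace.

Interpolating at finitely many such $r$ shows that $\Pi$, $b$ and $c$ agree almost everywhere with polynomials of degree at most two. Being bounded, $\Pi$ is constant. The Hessian in $s$, namely $\sum_ir_i\nabla^2b_i+\nabla^2c$, is negative semidefinite for almost every $r$. This forces $\nabla^2b_i=0$ for all $i$. Hence $\varphi$ is quadratic in $(r,s)$ jointly.
\end{proof}

We can now settle the conjecture.

\begin{theorem}\label{tgauss}
Under Assumption \ref{aone}, let each $u_k$ be nondegenerate Gaussian and let the law of $x_0$ be arbitrary.
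\begin{itemize}
\item[(A)] If an input-affine reverse model exists, then $x_0$ is Gaussian along $\cR_T$.
\item[(B)] The converse holds if $x_0$ has a density or is Gaussian.
\end{itemize}
In particular, a controllable system has an input-affine reverse model if and only if $x_0$ is Gaussian.
\end{theorem}
\begin{proof}
(A) We show by induction that $y_0$ is Gaussian along $\cR_k$. This is trivial for $k=0$; assume it for some $k<T$. The vector $y_k-y_0$ is independent of $y_0$ and is nondegenerate Gaussian on $\cR_k$. So $y_k$ is Gaussian along $\cR_k$, with conditional covariance at least $\Cov(y_k-y_0)$. By Lemma \ref{lred} and Theorem \ref{tone}, $y_k$ is Gaussian along $\cS_k$. By Lemma \ref{lglue} it is Gaussian along $\cR_{k+1}$. The vectors $y_0$ and $y_k$ lie in the same coset of $\cR_{k+1}$. Given that coset, $y_0$ and $y_k-y_0$ remain independent, so (K2) completes the induction.

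(B) Let $x_0$ be Gaussian along $\cR_T$. All the $y_k$ lie in one coset $w$ of $\cR_T$, and given $w$ the states and noises are jointly Gaussian. Hence the law of $u_k$ given $y_{k+1}$ is Gaussian, with mean $a(y_{k+1})$ and covariance $\Gamma(y_{k+1})$, say. If $x_0$ has a density, so does $(u_k,y_{k+1})$, and $\Gamma$ can be taken nonsingular. Then $v_{k+1}=\Gamma^{-1/2}(u_k-a)$ is $N(0,I)$ and independent of $y_{k+1}$, and
\[
y_k=y_{k+1}-H_ka(y_{k+1})-H_k\Gamma^{1/2}(y_{k+1})v_{k+1}.
\]
If $x_0$ is Gaussian, take $v_{k+1}=u_k-a(y_{k+1})$ instead.
\end{proof}

\section{A Single Step with Non-Gaussian Noise}\label{spair}

This section finds all reversible pairs that meet the following assumption.

\begin{assumption}\label{apair}
$Z$ has a density $p$ that is positive almost everywhere. The entries $U_i$ of $U$ are independent, with densities $e^{-P_i}$ that are positive, bounded and locally Lipschitz.
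\end{assumption}

For $\lambda\ne0$ and $\kappa,\tau>0$, the \emph{log-gamma} law $LG(\lambda,\kappa,\tau)$ has density proportional to $\exp(\kappa\lambda u-\tau e^{\lambda u})$. Equivalently, $e^{\lambda U}$ is gamma with shape $\kappa$ and rate $\tau$. If $U\sim LG(\lambda,\kappa,\tau)$ and $Z\sim LG(-\lambda,\alpha,\rho)$, multiplying the densities gives $\nu_x=LG(\lambda,\alpha+\kappa,\tau+\rho e^{-\lambda x})$. Hence
\begin{equation}\label{lgv}
V=U+\lambda^{-1}\log(\tau+\rho e^{-\lambda X})\sim LG(\lambda,\alpha+\kappa,1)
\end{equation}
is independent of $X$, and
\begin{equation}\label{lgx}
\log p_X(x)=-\alpha\lambda x-(\alpha+\kappa)\log(\tau+\rho e^{-\lambda x})+\text{const}.
\end{equation}
We will show that every reversible pair is built from these and from Gaussian pairs. \emph{In Lemmas \ref{lreg}--\ref{lpoly}, Assumption \ref{apair} holds and $(Z,U)$ is reversible.}

\subsection{A differential identity}

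The affine maps in the definition of reversibility need not depend continuously on $x$. We first replace them with differentiable ones.

We need one observation. Suppose an affine vector field $\zeta$ and a probability law $\nu'$ obey $\dv(\zeta\nu')=c\nu'$ in the sense of distributions, with $c$ constant. Then the flow of $\zeta$ at time $t$ carries $\nu'$ to $e^{-ct}\nu'$. As total mass is conserved,
\begin{equation}\label{flow}
c=0\quad\text{and the flow of $\zeta$ preserves $\nu'$.}
\end{equation}

\begin{lemma}\label{lreg}
Put $\nu=\nu_0$. There is a $C^1$ map $x\mapsto\beta_x\in\cA$, with $\beta_0$ the identity, such that $\nu_x=\beta_x\nu$ for all $x$. For any such map write $\beta_xv=a(x)+M(x)v$, and let $b_i(x)=M(x)^\top e_i$, where $e_i$ is the $i$-th unit vector. Then for every $x$ and $i$, as distributions in $v$,
\begin{equation}\label{transport}
\dv(\zeta_{x,i}\,\nu)=\Big[P_i'\big(a_i(x)+b_i(x)^\top v\big)+\partial_i\log p_X(x)\Big]\nu,
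\end{equation}
where $\partial_i=\partial/\partial x_i$ and $\zeta_{x,i}(v)=M(x)^{-1}(\partial_i\beta_xv-e_i)$.
\end{lemma}
\begin{proof}
The law $\nu_x$ has density $p(x-u)e^{-P(u)}/p_X(x)$. Translation is continuous in $L^1$ and $e^{-P}$ is bounded, so $x\mapsto\nu_x$ is continuous in total variation. By (K3), \emph{every} $\nu_x$ lies in $\cA\nu_0$, and the group $\cK=\{\beta:\beta\nu=\nu\}$ is compact. Again by (K3), the map $\gamma:\mR^m\to\cA/\cK$ that sends $x$ to the coset $\{\beta:\beta\nu=\nu_x\}$ is continuous.

Fix a nonzero test function $\phi_0\ge0$. For each test function $\phi\in C_c^\infty(\mR^m)$ define the smooth function
\[
f_\phi(\beta\cK)=\int\phi\,d(\beta\nu)\Big/\int\phi_0\,d(\beta\nu)
\]
on $\cA/\cK$. A tangent vector at $\beta\cK$ is obtained by composing $\beta$ with the flow of an affine field $\zeta$. If every $df_\phi$ vanishes on it, then $\dv(\zeta\,\beta\nu)$ is a multiple of $\beta\nu$. By \eqref{flow} the tangent vector is then zero. Hence near any point, finitely many of the $f_\phi$ form a coordinate system.

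Now $f_\phi\circ\gamma$ is the ratio of the convolutions $(\phi e^{-P})*p$ and $(\phi_0e^{-P})*p$. Both are $C^1$, since $\phi e^{-P}$ is Lipschitz with compact support and $p\in L^1$. Thus $\gamma$ is $C^1$. By (K5) it lifts to a $C^1$ map $\beta_x$. Right multiplication by a fixed element of $\cK$ makes $\beta_0$ the identity. Also $p_X$ is $C^1$, because $p_X(x)\int\phi_0\circ\beta_x\,d\nu=((\phi_0e^{-P})*p)(x)$.

Finally, differentiate with respect to $x_i$ the identity
\[
\int\phi(x-\beta_xv)\,\nu(dv)=\frac1{p_X(x)}\int\phi(z)e^{-P(x-z)}p(z)\,dz .
\]
On the right this is justified by dominated convergence, as $P_i$ is locally Lipschitz. With $\chi(v)=\phi(x-\beta_xv)$, the left side gives $\int\nabla\chi^\top\zeta_{x,i}\,d\nu$. The right side gives minus the integral of $\chi$ against the right side of \eqref{transport}. As $\chi$ is an arbitrary test function, \eqref{transport} follows.
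\end{proof}

Let $\cE$ be the space of locally bounded functions $\psi$, modulo null sets, such that $\dv(\zeta\nu)=(\psi+c)\nu$ for some affine field $\zeta$ and constant $c$. Since $\nu$ has an almost everywhere positive density, $\dim\cE\le m^2+m+1$. By \eqref{transport},
\begin{equation}\label{finite}
P_i'\big(a_i(x)+b_i(x)^\top v\big)\in\cE\quad\text{for all $x$ and $i$.}
\end{equation}
This finite dimensionality is what restricts the noise.

\subsection{The scalar case}

\begin{lemma}\label{lscalar}
If $m=1$, then $U$ is Gaussian or log-gamma.
\end{lemma}
\begin{proof}
Write $\beta_xv=a(x)+b(x)v$, where $b>0$, and $q=P'$. As $e^{-P}$ is integrable, $q$ is not constant.

\emph{Step 1: $a$ and $b$ are smooth.} No nontrivial affine flow on $\mR$ preserves a probability density. By \eqref{flow}, the field $\zeta$ in the definition of $\cE$ is therefore unique, and is a linear function of $\psi$. Every linear functional on the finite dimensional space $\cE$ is integration against a test function $\chi$, and $\int\chi(v)q(a+bv)\,dv$ is smooth in $(a,b)$. Thus the two coefficients of $\zeta_x(v)=(a'+b'v-1)/b$ are smooth functions of $(a,b)$. So $(a,b)$ solves a smooth differential equation.

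\emph{Step 2: the affine functions $\xi_x(u)=a'+b'(u-a)/b$, $x\in\mR$, have no common zero.} If $u_*$ were one, then $(u_*-a(x))/b(x)$ would have zero derivative. Hence $\nu_x((u_*,\infty))$ would be constant, and the event $\{U>u_*\}$ would be independent of $X$. But $p>0$ almost everywhere gives
\[
\Pr(X>0\,|\,U>u_*)>\Pr(Z>-u_*)\ge\Pr(X>0\,|\,U\le u_*).
\]

\emph{Step 3: $q$ extends to an entire function.} The curve $x\mapsto q\circ\beta_x$ is smooth in the space of distributions and lies in $\cE$, whose dimension is at most three. At each $x$, its derivatives of orders $0,\dots,3$ are thus linearly dependent. In the variable $u=\beta_xv$, such a relation reads
\begin{equation}\label{ode}
\xi_x(u)^N q^{(N)}(u)+\sum_{j<N}\pi_j(u)q^{(j)}(u)=0,
\end{equation}
with $1\le N\le3$ and polynomials $\pi_j$. A distributional solution of \eqref{ode} is analytic wherever $\xi_x\ne0$. By Step 2, $q$ is analytic on all of $\mR$. Now fix $x$ with $\xi_x\not\equiv0$. Then \eqref{ode} has at most one singular point in $\mathbb C$. It is real, so $q$ is analytic there. Continuation along rays from that point, or from $0$ if there is none, makes $q$ entire.

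\emph{Step 4: $b\equiv1$.} If $q$ is a polynomial, this is Lemma \ref{liso}. Otherwise let $Q(r)=\max_{|u|\le r}|q(u)|$, the maximum being over complex $u$. Then $\log Q$ is convex in $\log r$, and $\log Q(r)/\log r\to\infty$. Hence $Q(cr)/Q(r)\to\infty$ for each $c>1$. The maximum of $|q(a+bv)|$ over $|v|\le r$ lies between $Q(br-|a|)$ and $Q(br+|a|)$. It follows that functions $q(a+bv)$ with distinct $b>0$ are linearly independent. By \eqref{finite}, $b(x)$ takes finitely many values, so it equals $b(0)=1$.

\emph{Step 5.} Each $\zeta_x$ is now a constant field. So $1$ and all the functions $q(a(x)+v)$ lie in the subspace of $\cE$ that arises from constant fields, whose dimension is at most two. By Step 2, $a'(x)\ne0$ for some $x$. Differentiating there puts $q'(a(x)+v)$ in the same subspace. Hence $q'=\lambda q+c$ for constants $\lambda,c$. If $\lambda=0$, $U$ is Gaussian. Otherwise $P(u)=\tau e^{\lambda u}-\kappa\lambda u+\text{const}$, and integrability forces $\tau,\kappa>0$.
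\end{proof}

\subsection{The vector case}

The matrix $M(x)$ may mix the entries of the reverse noise, so the scalar result cannot yet be applied entry by entry. The next two lemmas deal with this.

\begin{lemma}\label{lentry}
(i) If $b_i(x)$ is parallel to $e_i$ for all $x$, then $U_i$ is Gaussian or log-gamma.
(ii) If $P_i$ is not a polynomial, then $U_i$ is log-gamma and $b_i(x)\equiv e_i$.
\end{lemma}
\begin{proof}
(i) Let $\tilde Z$ be independent of $U_i$, with density proportional to
\[
\int p(z)\prod_{j\ne i}e^{-P_j(-z_j)}\,dz_j .
\]
This is integrable and positive almost everywhere. The law of $U_i$ given $\tilde Z+U_i=t$ is the $i$-th marginal of $\nu_{te_i}$. By hypothesis this is an invertible affine image of the $i$-th marginal of $\nu$. So Lemma \ref{lscalar} applies to $(\tilde Z,U_i)$.

(ii) Suppose the vectors $b_i(x)$ span infinitely many different lines. By \eqref{finite} there is a relation
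\[
\sum_{j=1}^Nc_jP_i'(s_j+w_j^\top v)=0
\]
with $c_1\ne0$ and pairwise nonparallel $w_j$. For each $j\ge2$, differentiate it, as a distribution, in a direction orthogonal to $w_j$ but not to $w_1$. Only the first term survives, so $P_i^{(N)}=0$, a contradiction. Thus there are finitely many lines. By continuity there is only one, that of $b_i(0)=e_i$.

By (i), $U_i$ is log-gamma, with exponent $\lambda_i$, say. Writing $b_i(x)=s(x)e_i$, \eqref{finite} gives $e^{\lambda_is(x)v_i}\in\cE$ for all $x$. So $s(x)$ takes finitely many values and equals $1$.
\end{proof}

For polynomial $P_i$, \eqref{finite} is not enough, since their affine substitutions always span a finite dimensional space. The Appendix handles this case through growth estimates.

\begin{lemma}\label{lpoly}
If every $P_i$ is a polynomial, then every $P_i$ is quadratic.
\end{lemma}

We can now classify reversible pairs. A set of indices used as a subscript selects a subvector.

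\begin{theorem}\label{tpair}
Under Assumption \ref{apair}, $(Z,U)$ is reversible if and only if $\{1,\dots,m\}$ splits into sets $J$ and $L$, either possibly empty, such that:
\begin{itemize}
\item[(i)] $U_J$ and $Z_J$ are Gaussian;
\item[(ii)] for $i\in L$, $U_i\sim LG(\lambda_i,\kappa_i,\tau_i)$ and $Z_i\sim LG(-\lambda_i,\alpha_i,\rho_i)$;
\item[(iii)] $Z_J$ and the $Z_i$, $i\in L$, are jointly independent.
\end{itemize}
\end{theorem}
\begin{proof}
For sufficiency, use $U_J-E[U_J|X_J]$ on $J$ and \eqref{lgv} on $L$.

For necessity, let $J$ index the polynomial $P_i$ and $L$ the others. By Lemma \ref{lentry}, $U_i$ is log-gamma for $i\in L$, and the $L$-marginal of $\nu_x$ is the translate by $a_L(x)$ of the $L$-marginal of $\nu$. Let $g$ be the density of the latter. Conditionally on $X_J=x_J$, the pair $(Z_L,U_L)$ obeys Assumption \ref{apair}, and its conditional noise laws are these translates.

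Apply \eqref{transport} to this pair at $x=0$. There are constant vectors $\zeta_i$ and constants $c_i$ with
\[
\zeta_i^\top\nabla g=(\tau_i\lambda_ie^{\lambda_iv_i}+c_i)\,g,\qquad i\in L .
\]
The right sides are linearly independent, so the $\zeta_i$ form a basis. Thus $\nabla g$ is $g$ times a smooth vector function, which makes $g$ smooth and positive. Each entry of $\nabla\log g$ is a combination of $1$ and the $e^{\lambda_iv_i}$. By symmetry of the Hessian, the $i$-th entry can involve no exponential other than $e^{\lambda_iv_i}$. So $\log g$ is a combination of $1$, the $v_i$ and the $e^{\lambda_iv_i}$.

By Bayes' formula at $x_L=0$, the density of $Z_L$ given $X_J=x_J$ is proportional to $g(-z_L-a_L(x))\prod_{i\in L}e^{P_i(-z_i)}$. Being integrable, it is a product of $LG(-\lambda_i,\alpha_i,\rho_i(x_J))$ densities, in which $\alpha_i$ does not depend on $x_J$.

Now apply Lemma \ref{lholder} to $(Z_J,U_J)$ with $\phi=\exp(te^{-\lambda_iZ_i})$. The mean of $\phi$ given $X_J=x_J$ is finite exactly when $t<\rho_i(x_J)$. Hence $\rho_i(x_J)\ge\theta\rho_i(y_J)$ for all $x_J,y_J$ and all $\theta\in(0,1)$, and $\rho_i$ is constant. So (ii) holds, the entries of $Z_L$ are independent, and $Z_L$ is independent of $Z_J+U_J$. The characteristic function of $U_J$ is entire, hence nonzero on a dense set. Dividing by it shows that $Z_L$ is independent of $Z_J$. This proves (iii).

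Every $\nu_x$ is therefore the product of its $J$- and $L$-marginals, and has finite second moments. If $V\sim\nu$, then $V_L$ is independent both of $V_J$ and of $M_{JL}(x)V_L+M_{JJ}(x)V_J$. Taking covariances gives $M_{JL}(x)=0$. So $(Z_J,U_J)$ is itself reversible. Lemma \ref{lpoly} and Theorem \ref{tone} give (i).
\end{proof}

\section{Several Steps with Non-Gaussian Noise}\label{smulti}

We return to \eqref{forward}, under the following assumption.

\begin{assumption}\label{amulti}
$x_0$ has a density that is positive almost everywhere. The entries of each $u_k$ are independent, with positive, bounded, locally Lipschitz densities.
\end{assumption}

Suppose an input-affine reverse model exists. Each $y_k$ has an almost everywhere positive density; call its logarithm $\varphi_k$. By Lemma \ref{lred} and Theorem \ref{tpair}, every noise entry is Gaussian or log-gamma, and we apply the same names to the corresponding columns of $H$. Moreover, on almost every coset of $\cS_k$, in coordinates $z$ along the columns of $H_k$,
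\begin{equation}\label{before}
\varphi_k=Q(z_J)-\sum_{i\in L}\big(\alpha_i\lambda_iz_i+\rho_ie^{-\lambda_iz_i}\big)\quad\text{a.e.},
\end{equation}
with $Q$ a concave quadratic. Here $Q$, $\alpha_i>0$ and $\rho_i>0$ may depend on the coset.

The $\alpha_i$, however, take only finitely many values. Indeed, by Lemma \ref{lred} and \eqref{lgv}, the log-density of $v_{k+1}$ is a polynomial of degree at most two minus $\sum_{i\in L}e^{\ell_i(v)}$. The $\ell_i$ are affine with linearly independent gradients, and $E[e^{\ell_i(v_{k+1})}]=\alpha_i+\kappa_i$. The set $\{\ell_i\}$ is determined by the law of $v_{k+1}$, which does not depend on the coset.

Adding log-gamma noise turns a term of \eqref{before} into one of the form \eqref{lgx}, which is incompatible with a further reversal in that direction. The next lemma tracks this through non-square $H_k$. Let $\cS_k^g$ be the span of the Gaussian columns of $H_k$, and let $\cR_k^g=\cS_0^g+\dots+\cS_{k-1}^g$.

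\begin{lemma}\label{lmulti}
Suppose Assumptions \ref{aone} and \ref{amulti} hold and an input-affine reverse model exists. For $0\le k\le T$, the log-gamma columns of $H_0,\dots,H_{k-1}$ are linearly independent modulo $\cR_k^g$. Take coordinates $r$ along $\cR_k^g$ and $t_j$ along these columns. Then on almost every coset of $\cR_k$,
\begin{equation}\label{after}
\varphi_k=-\tfrac12r^\top\Pi r+b^\top r+c-\sum_j\Big[\alpha_j\lambda_jt_j+(\alpha_j+\kappa_j)\log\big(\tau_j+\rho_je^{-\lambda_jt_j}\big)\Big]\quad\text{a.e.}
\end{equation}
The parameters $\lambda_j,\kappa_j,\tau_j$ are those of the noise. The others may depend on the coset, but $\Pi$ is uniformly bounded, $\rho_j>0$, and the $\alpha_j>0$ take finitely many values.
\end{lemma}
\begin{proof}
The case $k=0$ is vacuous. Assume the claim for some $k<T$. Note that moving the origin on a coset preserves the forms \eqref{before} and \eqref{after}, and does not change $\Pi$ or any $\alpha$.

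\emph{Linear independence.} Let $0\ne\delta\in\cR_k\cap\cS_k$. On almost every line parallel to $\delta$, the analytic expressions \eqref{before} and \eqref{after} coincide. The second derivative of \eqref{after} along the line is bounded. It is constant only if $\delta\in\cR_k^g$, since the logarithms contribute terms of one sign that vanish at infinity. The second derivative of \eqref{before} is constant if $\delta\in\cS_k^g$ and unbounded otherwise. Hence
\begin{equation}\label{meet}
\cR_k\cap\cS_k=\cR_k^g\cap\cS_k^g .
\end{equation}
In a linear relation among the columns of $H_0,\dots,H_k$, the part coming from $H_k$ lies in $\cR_k\cap\cS_k$. By \eqref{meet}, the induction hypothesis and the full rank of $H_k$, no log-gamma column can occur in the relation.

\emph{The form of the density.} Choose a complement $\cS'$ of $\cR_k\cap\cS_k$ in $\cS_k$, spanned by a subspace of $\cS_k^g$ and the log-gamma columns of $H_k$. Call the corresponding coordinates $s=(s',s'')$. Work on a typical coset of $\cR_{k+1}=\cR_k\oplus\cS'$, with coordinates $(r,t,s)$. Let $\cF$ be spanned by the polynomials of degree at most two in $s'$, the $s_i''$, and the $e^{-\lambda_is_i''}$. The bounded elements of $\cF$ are constant.

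By \eqref{before}, for almost every $(r,t)$ the function $\varphi_k(r,t,\cdot)$ is almost everywhere a concave element of $\cF$. Any set of full measure contains interpolation points for $\cF$. By Fubini's theorem we may thus choose finitely many points $s^{(l)}$ at which \eqref{after} holds, and $f_l\in\cF$, such that
\[
\varphi_k(r,t,s)=\sum_l\varphi_k(r,t,s^{(l)})f_l(s)\quad\text{a.e.}
\]
The monomials in $(r,t)$ and the functions $\log(\tau_j+\rho e^{-\lambda_jt_j})$, over all $j$ and $\rho>0$, are linearly independent. This is because the derivatives of the latter have different complex poles. Compare coefficients with \eqref{after}. Almost everywhere, $\rho_j(s)$ is one of the numbers $\rho_j(s^{(l)})$. Also $\cF$ contains the entries of $\Pi(s)$, $b(s)$, $c(s)$, $\alpha_j(s)$ and, for each such number $\rho$, the function $(\alpha_j(s)+\kappa_j)\mathbf 1\{\rho_j(s)=\rho\}$. By boundedness, $\Pi$, $\alpha_j$ and $\rho_j$ do not depend on $s$.

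Concavity of $b(s)^\top r+c(s)$ in $s$, for almost every $r$, forces $b$ to be affine. The coefficient of $s_i''$ in $\varphi_k$ is then affine in $r$. By \eqref{before} it equals $-\alpha_i\lambda_i$, which is bounded. So $b$ does not involve $s''$.

Consequently, on this coset, $(r,s')$ is Gaussian and each $s_i''$ is $LG(-\lambda_i,\alpha_i,\rho_i)$. These variables and the $t_j$ are jointly independent. Adding $H_ku_k$ adds a Gaussian vector to $(r,s')$ and one log-gamma entry to each $s_i''$. By \eqref{lgx} this gives \eqref{after} for $k+1$.

It remains to bound the new $\Pi$. The $\cR_{k+1}^g$-component of $y_{k+1}-y_0$ is nondegenerate Gaussian on $\cR_{k+1}^g$ and independent of $y_0$. Its covariance is a lower bound for $\Pi^{-1}$ on almost every coset.
\end{proof}

\begin{theorem}\label{tmain}
Consider \eqref{forward} under Assumptions \ref{aone} and \ref{amulti}.
\begin{itemize}
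\item[(A)] If an input-affine reverse model exists, then every non-Gaussian entry of every $u_k$ is log-gamma, and its column lies outside the span of all other columns of $H$.
\item[(B)] Conversely, if the noise and $H$ have this property, then an input-affine reverse model exists for some positive initial density.
\item[(C)] Suppose $H$ has rank $n$ after the deletion of any one column. Then an input-affine reverse model exists if and only if $x_0$ and all the $u_k$ are Gaussian.
\end{itemize}
\end{theorem}
\begin{proof}
Part (A) follows from the discussion before \eqref{before} and from Lemma \ref{lmulti} with $k=T$.

For (B), write $\mR^n$ as the direct sum of the lines through the log-gamma columns and a subspace containing the Gaussian columns. Let $y_0$ have independent components in this decomposition. Take $LG(-\lambda_j,1,1)$ on the $j$-th line and a nondegenerate Gaussian on the subspace. The components then evolve independently, and each line receives noise exactly once. At each step define the reverse noise by \eqref{lgv} for the log-gamma entries, and by subtracting the conditional mean given $y_{k+1}$ from the Gaussian ones. Then $v_{k+1}$ is independent of $y_{k+1}$, and $u_k-v_{k+1}$ is a function of $y_{k+1}$. This gives \eqref{reverse}.

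In (C), every column is in the span of the others. By (A), a reversal requires all the noise to be Gaussian. The system is controllable, so Theorem \ref{tgauss} applies.
\end{proof}

The hypothesis of (C) holds whenever the $G_k$ are square and $T\ge2$. It also holds for a controllable time-invariant pair $(F,G)$ when $T\ge2n$, since any $n$ consecutive $H_k$ then span $\mR^n$. For single-input systems, the independence of entries in Assumption \ref{amulti} is no restriction.

\section{Examples}\label{sex}

\emph{Controllability cannot be omitted.} Take $n=2$, $m=1$, $F_k=I$, $G_k=e_1$ and $u_k\sim N(0,1)$. Then $x_k=(z_k,w)$ with $w$ fixed in time. Let $w$ have any positive density and let $z_0|w\sim N(0,1+w^2)$. The initial state is not Gaussian. Nevertheless
\[
z_k=\gamma_k(w)z_{k+1}+\sqrt{\gamma_k(w)}\,v_{k+1},\qquad\gamma_k(w)=\frac{1+w^2+k}{2+w^2+k},
\]
with $v_{k+1}\sim N(0,1)$ independent of $x_{k+1}$. By Theorem \ref{tgauss}(B), every uncontrollable system with Gaussian noise has non-Gaussian initial laws of this kind.

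\emph{Dependent noise entries allow further pairs.} For $\alpha,\kappa>1/2$, take
\[
p_U(u)\propto\exp\big(\kappa u_1-e^{u_1}(1+u_2^2)\big),\qquad p_Z(z)\propto\exp\big(-\alpha z_1-e^{-z_1}(1+z_2^2)\big).
\]
Up to a constant, the log-density of $\nu_x$ is
\[
(\alpha+\kappa)u_1-e^{u_1}\big[1+u_2^2+e^{-x_1}\big(1+(x_2-u_2)^2\big)\big].
\]
Completing the square writes the bracket as $c(x)(1+v_2^2)$, with $c(x)>0$ and $v_2$ affine in $u_2$. With $v_1=u_1+\log c(x)$, the law of $v$ does not depend on $x$. This pair is reversible, but it is not a linear image of any pair in Theorem \ref{tpair}.

\section{Conclusion}\label{sconc}

For controllable linear systems with Gaussian noise, an input-affine reverse model exists exactly when the initial state is Gaussian, as conjectured in \cite{dam}. For uncontrollable systems with an initial density, the condition becomes Gaussianity along the controllable subspace. Changing the law of the noise entries does not help: under Assumption \ref{amulti} the only exception is log-gamma noise, and it disappears once the system is controllable without any one of its input columns. In the usual generative setting, with square $G_k$, many steps and non-Gaussian data, some step of an exact sampler driven by $m$-dimensional noise must thus be nonlinear in that noise.

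We have not classified noise with dependent entries, where Section \ref{sex} shows that the answer is richer, nor noise whose density vanishes somewhere. Nonlinear forward processes are also not treated here.

\begin{thebibliography}{99}
\bibitem{ddpm} J. Ho, A. Jain, and P. Abbeel, ``Denoising diffusion probabilistic models,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{anderson} B. D. O. Anderson, ``Reverse-time diffusion equation models,'' \emph{Stochastic Process. Appl.}, vol. 12, pp. 313--326, 1982.
\bibitem{verghese} G. Verghese and T. Kailath, ``A further note on backwards Markovian models,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, pp. 121--124, 1979.
\bibitem{dam} S. Dasgupta, B. D. O. Anderson, and R. Mudumbai, ``Reverse-time diffusion processes for discrete time linear and nonlinear systems with non-Gaussian noise,'' arXiv:2607.23947, 2026.
\bibitem{mo} Y. Mo, W. Zhou, and S. Dasgupta, ``A theoretical perspective on denoising diffusion probabilistic models: The denoising process as an exact reverse-time diffusion,'' arXiv:2611.39256, 2026.
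\bibitem{zhang} K. Zhang and A. Hyv\"arinen, ``On the identifiability of the post-nonlinear causal model,'' in \emph{Proc. UAI}, 2009.
\bibitem{peters} J. Peters, J. Mooij, D. Janzing, and B. Sch\"olkopf, ``Causal discovery with continuous additive noise models,'' \emph{J. Mach. Learn. Res.}, vol. 15, pp. 2009--2053, 2014.
\bibitem{immer} A. Immer, C. Schultheiss, J. E. Vogt, B. Sch\"olkopf, P. B\"uhlmann, and A. Marx, ``On the identifiability and estimation of causal location-scale noise models,'' in \emph{Proc. ICML}, 2023.
\bibitem{lukacs} E. Lukacs, ``A characterization of the gamma distribution,'' \emph{Ann. Math. Statist.}, vol. 26, pp. 319--324, 1955.
\bibitem{ferguson} T. S. Ferguson, ``Location and scale parameters in exponential families of distributions,'' \emph{Ann. Math. Statist.}, vol. 33, pp. 986--1001, 1962.
\bibitem{koko} C. C. Kokonendji and A. Masmoudi, ``A characterization of Poisson--Gaussian families by generalized variance,'' \emph{Bernoulli}, vol. 12, pp. 371--379, 2006.
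\bibitem{shima} H. Shima, ``Homogeneous Hessian manifolds,'' \emph{Ann. Inst. Fourier}, vol. 30, no. 3, pp. 91--128, 1980.
\bibitem{pogorelov} A. V. Pogorelov, ``On the improper convex affine hyperspheres,'' \emph{Geom. Dedicata}, vol. 1, pp. 33--46, 1972.
\bibitem{cramer} H. Cram\'er, ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Math. Z.}, vol. 41, pp. 405--414, 1936.
\bibitem{billingsley} P. Billingsley, ``Convergence of types in $k$-space,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 5, pp. 175--179, 1966.
\bibitem{liso} C.-K. Li and W. So, ``Isometries of $\ell_p$-norm,'' \emph{Amer. Math. Monthly}, vol. 101, pp. 452--453, 1994.
\bibitem{steenrod} N. Steenrod, \emph{The Topology of Fibre Bundles}. Princeton Univ. Press, 1951.
\end{thebibliography}

\appendix[Proof of Lemma \ref{lpoly}]

Let $P_i$ have leading term $c_iu^{d_i}$, and suppose that $I=\{i:d_i\ge4\}$ is nonempty. We use the maps of Lemma \ref{lreg}, and the norms of Lemma \ref{liso} with $y=0$. All conditional moments are finite and may be differentiated under the integral. The positive constants $c,C$ do not depend on $x$ and may change from line to line.

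\emph{Step 1: conditional variances are bounded below.} Fix $t\ne0$. Choose points $x^{(j)}$ such that the vectors $M(x^{(j)})^\top t$ form a basis of the span of all the $M(x)^\top t$. Write
\[
M(x)^\top t=\sum_j\eta_j(x)M(x^{(j)})^\top t .
\]
Apply the triangle inequality for $\|\cdot\|_s$, divide by $\|t\|_s$, and let $s\to\infty$. Lemma \ref{liso} gives $\sum_j|\eta_j(x)|\ge1$. Thus $M(x)^\top t$ is bounded away from zero. As $\nu$ has a positive definite covariance,
\begin{equation}\label{varlow}
\inf_x\Var_x(t^\top U)>0 .
\end{equation}

\emph{Step 2: for $i\in I$, each conditional moment of $U_i$ is bounded in $x$.} Write $d=d_i$, $\bar u=E_x[U_i]$, $\sigma^2=\Var_x(U_i)$ and $N=(1+\bar u^2+\sigma^2)^{1/2}$. Given $X=x$, $U_i$ is an affine function of $V\sim\nu$. All norms on the space of affine functions are equivalent, so $E_x|U_i|^j\le C_jN^j$. It suffices to bound $N$.

Differentiating \eqref{post} gives, for every polynomial $\phi$,
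\begin{equation}\label{deriv}
\partial_iE_x[\phi(U_i)]=E_x[\phi'(U_i)]-\Cov_x\big(\phi(U_i),P_i'(U_i)\big).
\end{equation}
As $d$ is even, the form $(u^{d-1}-w^{d-1})/(u-w)$ is positive definite. Hence
\[
(u-w)\big(P_i'(u)-P_i'(w)\big)\ge(u-w)^2(cu^{d-2}-C).
\]
Average this over two independent copies of $U_i$ given $X=x$. The average of $(u-w)^2$ over $w$ alone is at least $\sigma^2$, and over both variables it is $2\sigma^2$. With Jensen's inequality we obtain
\[
\Cov_x\big(U_i,P_i'(U_i)\big)\ge\sigma^2(cN^{d-2}-C).
\]
Since $\sigma\le N$, the negative term is bounded when $N$ is small and is absorbed when $N$ is large. So \eqref{deriv} yields
\begin{equation}\label{riccati}
\partial_i\bar u\le C-c\,\sigma^2N^{d-2}.
\end{equation}

By \eqref{varlow} and $d\ge4$, this implies $\partial_i\bar u\le C-c\bar u^2$ on every line parallel to $e_i$. If $c\bar u^2>C$ at some point, then $\bar u$ blows up within a finite distance along that line, forwards if $\bar u<0$ and backwards if $\bar u>0$. Hence $\bar u$ is bounded.

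Together with \eqref{varlow}, this gives $\sigma^2\ge cN^2$. Integrating \eqref{riccati} now bounds the integral of $N^d$ uniformly over unit segments parallel to $e_i$. Also \eqref{deriv} with $\phi(u)=u^2$ gives $|\partial_iN^2|\le CN^{d+1}$, i.e., $|\partial_iN|\le CN^d$. So both the average and the oscillation of $N$ on each such segment are uniformly bounded, and $N$ is bounded. In particular,
\begin{equation}\label{score}
|\partial_i\log p_X(x)|=|E_x[P_i'(U_i)]|\le C,\qquad i\in I .
\end{equation}

\emph{Step 3: the growth of $\Psi_0$.} Put $p_i=d_i/(d_i-1)$, and define $\omega_i>0$ by $\max_y(ty-c_iy^{d_i})=\omega_i|t|^{p_i}$. We claim that for $t$ supported on $I$,
\begin{equation}\label{growth}
\log E_0\big[e^{t^\top Z}\big]=\sum_{i\in I}\omega_i|t_i|^{p_i}+O(1+\|t\|).
\end{equation}
For the upper bound, replace $t^\top z-P(-z)$ by its supremum in the integral defined by \eqref{post}. At a maximizer $|z_i|^{d_i-1}=O(1+|t_i|)$, so the lower order terms of $P$ contribute $O(1+\|t\|)$.

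For the lower bound, let $y$ be supported on $I$. Changing measure from $\mu_0$ to $\mu_y$ and applying Jensen's inequality,
\begin{align*}
\log E_0\big[e^{t^\top Z}\big]&\ge\sum_{i\in I}E_y\big[t_i(y_i-U_i)-P_i(U_i-y_i)+P_i(U_i)\big]+\log\frac{p_X(y)}{p_X(0)}\\
&\ge\sum_{i\in I}\big(t_iy_i-c_iy_i^{d_i}-C|y_i|^{d_i-1}-C|t_i|-C\big),
\end{align*}
by Step 2 and \eqref{score}. Choosing $y_i$ to maximize $t_iy_i-c_iy_i^{d_i}$ proves \eqref{growth}.

Next let $t''\ne0$ be supported outside $I$, where the $P_j$ are quadratic. Then $e^{r\,t''^\top z}\mu_0(dz)$ is proportional to $\mu_x$, with $x_j=rt_j''/(2c_j)$. By \eqref{varlow}, the even function $r\mapsto\Psi_0(rt'')$ has second derivative bounded below by a positive constant. So it is at least $cr^2$. If $t=t'+t''$ with $t'$ supported on $I$, then convexity and evenness give
\[
\Psi_0(rt)\ge2\Psi_0(rt''/2)-\Psi_0(rt').
\]
The last term is $o(r^2)$ by \eqref{growth}. Hence $\Psi_0(rt)$ also grows at least quadratically.

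\emph{Step 4: the contradiction.} Let $I_*$ index the entries of largest degree, and let $p_*\in(1,2)$ be their common exponent $p_i$. By Step 3, the limit
\[
\Lambda(t)=\lim_{r\to\infty}r^{-p_*}\Psi_0(rt)
\]
equals $2\sum_{i\in I_*}\omega_i|t_i|^{p_*}$ if $t$ is supported on $I_*$, and is $+\infty$ otherwise. Passing to this limit in \eqref{compare} and letting $\theta\to1$ gives $\Lambda(M(x)^\top t)=\Lambda(t)$.

Thus $M(x)^\top$ preserves the space of vectors supported on $I_*$, and acts on it as an isometry of a weighted $\ell^{p_*}$ norm. By (K4) there are finitely many such isometries. Since $M$ is continuous and $M(0)$ is the identity, $b_i(x)\equiv e_i$ for $i\in I_*$. By Lemma \ref{lentry}(i), such a $U_i$ is Gaussian or log-gamma. This contradicts the fact that $P_i$ is a polynomial of degree at least four. \hfill$\square$

\end{document}
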